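# Coresets via Fixed Points for Every Continuous Training Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A bilevel coreset is a small weighted subset on which training yields a model that is good on the full data. Known guarantees for such subsets rest on convexity or on special models. We show that continuity of the training algorithm in the example weights suffices. For every such algorithm there is a small weighted subset whose trained model does about as well on *every* example as on the selected ones. With $p$ parameters, $p+1$ examples suffice, and this is optimal. If the trained models have Rademacher complexity $R/\sqrt{k}$ on samples of size $k$, then $O(R^2\log^2 n/\varepsilon^2)$ of the $n$ examples suffice for accuracy $\varepsilon$, however large $p$ is. This is optimal up to essentially one factor $\log n$. Consequently, any continuous optimizer that fits all small weighted subsets with a norm-bounded deep network classifies the entire dataset correctly after training on one of them.

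## 1 Introduction

Can a neural network be trained on a small part of its data and do as well as if it had seen all of it? Classical coresets approximate the loss of every model at once, which is too demanding for neural networks. Borsos, Mutný and Krause [1] therefore proposed to judge a subset only by the model it produces. This gives a cardinality-constrained bilevel problem, which they solve greedily through a convex proxy. Their convergence guarantee needs a convex outer objective, and they describe the method as a heuristic for neural networks.

The question underneath their proposal is whether the bilevel problem has a good small solution at all. For strictly convex losses, Carathéodory's theorem gives $p+1$ examples with the same minimizer as the full data [2]. Without convexity this argument fails. A subset tailored to one model may lead the optimizer to another, which overfits it.

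We resolve this circularity by finding the subset and the model together. We look for a subset that consists of the hardest examples *for the model trained on that subset*. Such a model cannot overfit, because no omitted example is harder than the retained ones.

**Contributions.** We prove that these *equilibrium coresets* exist for every training algorithm that is continuous in the weights (Theorem 3). The bounds do not involve convexity, the training time or a modulus of continuity. In terms of the metric entropy $H$ of the trained models, the size is essentially $H$, where the standard bound for random sampling is $H/\varepsilon^2$.

For norm-bounded deep networks, $O(R^2\log^2 n)$ examples yield a single network with no error on the full data, provided the optimizer fits small subsets (Corollary 5). We give a nearly matching lower bound, and show that both continuity and knowledge of the algorithm are necessary (Section 6). The general theorem is an existence result. It becomes an efficient algorithm when the inner problem is solved exactly and its losses are Lipschitz in the weights.

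## 2 Related Work

**Coresets.** Sensitivity sampling [3] gives uniform approximations, and has been extended to radial basis networks [4]. Moment matching compresses data of fixed dimension [5]. Gradient matching for deep networks either reselects the subset during training [6] or bounds its error along a whole trajectory [7]. For the maximum margin linear classifier, $O(R^2)$ examples suffice [8].

**Data selection and pruning.** Closest to our work, Hanneke, Moran, Shlimovich and Yehudayoff [2] fix a learning rule and optimize its training set. They obtain optimal bounds for linear and convex problems. For VC classes of infinite star number, they show that the worst empirical risk minimizer has regret $\tilde\Theta(1/m)$ on the best $m$ examples. They use continuity in the inputs to prove lower bounds, whereas we use continuity in the weights to prove upper bounds.

Sorscher et al. [9] argued, by a replica calculation for the perceptron, that pruning can beat power-law scaling. Boosting and sample compression [10, 11, 12] also reconstruct a good predictor from few examples, but they design the reconstruction rule, typically as a vote. Here the algorithm is given and is run once.

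**Sparse equilibria and topology.** Bilinear games have approximate equilibria of small support [13]. That proof samples from a dense equilibrium, which fails for us because a small change of weights may change the model arbitrarily. Entropy is known to control continuous nonlinear widths in Hilbert space [14], and topological indices of concept classes have been related to VC dimension and replicability [15, 16].

We borrow three tools: exponential shifts from graph decomposition [17, 18], correlated sampling [19], and the link between mutual information and metric entropy [20].

## 3 Coresets via Fixed Points

Fix $n\ge2$ examples with continuous losses $\ell_i:\mathbb R^p\to\mathbb R$. Let $\Delta$ be the probability simplex in $\mathbb R^n$, and $\Delta_m$ the set of its points with at most $m$ nonzero entries. Write $L(\theta,w)=\sum_i w_i\ell_i(\theta)$, and $L(\theta)$ for uniform weights. For a training algorithm $A$, the bilevel coreset problem is

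$$\min_{w\in\Delta_m} L(\theta)\quad\text{s.t.}\quad \theta\in A(w).\tag{1}$$

Throughout, $C$ and $c$ denote positive absolute constants, and logarithms are natural.

### 3.1 Background: Continuous Learners

The main case is a continuous map $A:\Delta\to\mathbb R^p$. Any fixed number of steps of gradient descent, momentum or Adam on a smooth network is such a map, once the initialization, minibatch masks and dropout masks are fixed. A continuous map given only on $\Delta_m$ extends to $\Delta$ by Tietze's theorem.

To include nonsmooth networks, we call $A$ a *continuous learner* if $A=\Phi_T\circ\dots\circ\Phi_1$. Here $\Phi_t$ is an upper semicontinuous map from $Z_{t-1}$ to nonempty compact convex subsets of $Z_t$. The $Z_t$ are convex subsets of Euclidean spaces, with $Z_0=\Delta$ and $Z_T=\mathbb R^p$.

The Clarke subdifferential is such a map, so subgradient training of ReLU networks is covered. In that case $\theta\in A(w)$ means that $\theta$ is reached for some valid choice of subgradients at the kinks. A continuous learner has a compact graph.

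We measure hardness by a continuous *score* map $s:\mathbb R^p\to\mathbb R^n$, for example $s_i=\ell_i$.

**Definition 1.** A pair $(w,\theta)$ with $w\in\Delta_m$ and $\theta\in A(w)$ is an *$\varepsilon$-equilibrium coreset* of size $m$ if
$$s_i(\theta)\ \ge\ \max_{j\le n}s_j(\theta)-\varepsilon\qquad\text{for all } i\in\operatorname{supp}w.$$

Our way of finding one does not look inside the learner. A *$(k,\varepsilon)$-selector* for a set $F\subset\mathbb R^n$ is a continuous map $\phi:F\to\Delta_k$ such that $\phi(f)$ is supported on $\{i:f_i\ge\max f-\varepsilon\}$.

**Lemma 2.** Let $A$ be a continuous learner.

1. For every continuous $\bar\phi:\mathbb R^p\to\Delta$ there are $w$ and $\theta\in A(w)$ with $w=\bar\phi(\theta)$.
2. If $s(A(\Delta_m))$ has an $(m-1,\varepsilon)$-selector, then an $\varepsilon$-equilibrium coreset of size $m$ exists.

The proof, in Appendix A, uses Kakutani's theorem.

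### 3.2 Warm-up: $p+1$ Examples Suffice

Simplicial approximation already removes convexity from Carathéodory's bound. Given $\eta>0$, triangulate $\mathbb R^p$ so finely that every $s_i$ varies by at most $\eta$ on each simplex meeting the compact set $A(\Delta)$. Send each vertex $v$ to a basis vector $e_i$ with $i\in\arg\max_j s_j(v)$, and extend affinely.

This gives a continuous $\bar\phi:\mathbb R^p\to\Delta_{p+1}$ with
$$\langle\bar\phi(\theta),s(\theta)\rangle\ge\max s(\theta)-2\eta\qquad\text{for }\theta\in A(\Delta).$$
Take a fixed point from Lemma 2(1), and let $\eta\to0$ along a convergent subsequence. The limit satisfies $w\in\Delta_{p+1}$, $\theta\in A(w)$ and $\langle w,s(\theta)\rangle=\max s(\theta)$. It is therefore an equilibrium coreset with $\varepsilon=0$.

### 3.3 Selection without Counting Parameters

Neural networks often have $p>n$, so we need selectors whose size reflects statistical complexity. The difficulty is that the argmax is sparse but discontinuous, while the softmax is continuous but dense.

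Let $N(F,\alpha)$ be the covering number of $F$ by $\ell_\infty$-balls of radius $\alpha$. Let $R(F)$ be the least $R$ such that, for independent uniform signs $\sigma_j$,
$$\mathbb E\sup_{f\in F}\sum_{j=1}^k\sigma_jf_{i_j}\le R\sqrt k\qquad\text{for all }k\text{ and all }i_1,\dots,i_k\in[n].$$
Both quantities are translation invariant and monotone in $F$.

**Theorem 3.** Let $A$ be a continuous learner, let $s$ be continuous, let $\varepsilon>0$, and put $F=s(A(\Delta_m))$. An $\varepsilon$-equilibrium coreset of size $m$ exists under any one of the following conditions:

- **(a)** $m\ge p+1$, in which case $\varepsilon=0$ is also allowed;
- **(b)** $m\ge 2+21\log\big(4N(F,\varepsilon/(1+\log 4n))\big)$;
- **(c)** $m\ge C\big(1+R(F)^2\log^2 n/\varepsilon^2\big)$;
- **(d)** $m\ge C\big(1+\log N(F,\varepsilon/8)\big)\log^2n$.

Part (a) was proved above. The others are proved in Appendix B.

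For (b), we perturb the scores once by exponential noise, so that no model has many near-ties for the hardest example. For (c), we show that the softmax distributions of all models have a small cover in total variation. We attach a short list of examples to each member of the cover, with nearby members receiving nearly equal lists. A weighted majority vote in each position of the list then interpolates between them without enlarging the support.

For bounded scores, (d) and the covering bound of [21] give $m=O((1+d)\log^2n\,\log^2(n/\varepsilon))$, where $\varepsilon\le 1$ and $d$ is the fat-shattering dimension at scale $c\varepsilon$.

**Guarantee for the bilevel problem.** Fix any reference model $\theta^\circ$. Define the optimization error on small subsets as
$$\delta_m=\max_{w\in\Delta_m,\ \theta\in A(w)}\big[L(\theta,w)-L(\theta^\circ,w)\big].$$

**Corollary 4.** Suppose $m$ satisfies a condition of Theorem 3 for the scores $s_i=\ell_i$. Then there are $w\in\Delta_m$ and $\theta\in A(w)$ with
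$$\ell_j(\theta)\le\ell_j(\theta^\circ)+\delta_m+\varepsilon\qquad\text{for every }j\le n.$$
In particular, the value of (1) is at most $L(\theta^\circ)+\delta_m+\varepsilon$.

*Proof.* Use the translated scores $s_i(\theta)=\ell_i(\theta)-\ell_i(\theta^\circ)$. At an equilibrium, $\max s(\theta)\le\langle w,s(\theta)\rangle+\varepsilon\le\delta_m+\varepsilon$. ∎

If $\theta^\circ$ was trained on all the data, then $\delta_m\le0$ says that training on a small subset fits that subset at least as well as $\theta^\circ$ does.

### 3.4 Relation to Influence Functions

The greedy rule of [1] ranks examples by $\nabla\ell_i^\top P\,\nabla L$, where $P$ is an inverse Hessian. Take these scores for continuously differentiable losses and any continuous positive definite $P(\theta)$. At an exact equilibrium, the weighted score is the maximum score and hence at least the mean score:
$$\nabla L(\theta,w)^\top P\,\nabla L(\theta)\ \ge\ \|\nabla L(\theta)\|_P^2 .$$
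By Cauchy–Schwarz, $\|\nabla L(\theta)\|_P\le\|\nabla L(\theta,w)\|_P$. So some $p+1$ examples produce a model that is at least as close to stationarity on the full data as on those examples.

## 4 Coresets for Neural Networks

Consider inputs with $\|x_i\|\le1$, labels $y_i=\pm1$ and the logistic loss. Let $\mathcal N$ be the class of bias-free ReLU networks of depth $h$, of any width, whose layers have Frobenius norms at most $B_1,\dots,B_h$. Put $R=(1+\sqrt{2h})\prod_jB_j$. By [22, Theorem 1] and the contraction inequality, the set $F$ of loss vectors of $\mathcal N$ has $R(F)\le R$.

**Corollary 5.** Let $m\ge C(1+R^2\log^2n)$. Suppose that on every $w\in\Delta_m$ a continuous learner returns a network in $\mathcal N$ with weighted training loss at most $1/2$. Then on some $w\in\Delta_m$ it returns a network that classifies all $n$ examples correctly, with margin at least $0.19$.

*Proof.* Theorem 3(c) with $\varepsilon=0.1$ bounds every loss by $0.6$. Finally, $\log(1+e^{-z})\le0.6$ implies $z\ge0.19$. ∎

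The zero network has loss $\log2\approx0.69$, so the optimizer is not required to converge.

For i.i.d. data, the margin bound of [23] gives this network test error $O((1+R)/\sqrt n)$ with probability $0.99$. A budget of $m$ examples can serve a pool of size $n=\exp(\Omega(\sqrt m/R))$. Under the hypothesis of the corollary, the error of optimal pruning thus falls faster than every power of $m$. This is the kind of scaling conjectured in [9].

The hypothesis can be verified where training is understood. Write $u_i(\theta)$ for the network output on $x_i$ multiplied by $y_i$.

**Proposition 6.** Let the $u_i$ be twice continuously differentiable, with $u_i(\theta_0)=0$ and $\|\nabla u_i(\theta_0)\|\le1$. Suppose that $\|\nabla^2u_i\|\le1/(16D^2)$ within distance $2D$ of $\theta_0$, and that some $\theta^\circ$ within distance $D$ of $\theta_0$ has $u_i(\theta^\circ)\ge2$ for all $i$. Run gradient flow on the losses $(1-u_i)_+^2$ from $\theta_0$ for time $4D^2$. On some weighted subset of $O(1+D^2\log^2n)$ examples, this gives $u_j\ge1/4$ for all $j\le n$.

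For a randomized algorithm, no continuity assumption is needed if we average over the seed.

**Corollary 7.** Consider any randomized algorithm that accesses $w$ only through a fixed number of i.i.d. draws from $w$, and whose loss vectors lie in a set $F$. If $m$ satisfies (c) for this $F$, then some $w\in\Delta_m$ has
$$\mathbb E\,\ell_j(\theta)\le\mathbb E\,L(\theta,w)+\varepsilon\qquad\text{for every }j\le n.$$

*Proof.* The expected loss vector is a polynomial in $w$. It lies in the closed convex hull of $F$, which has the same value of $R$. Apply Theorem 3(c) to this map, with the identity as score. ∎

**Computational Cost.** When $s(A(w))$ is linear in $w$, an exact equilibrium is a symmetric Nash equilibrium, so finding one is PPAD-hard in general [24]. The situation improves when $A(w)$ exactly minimizes $L(\theta,w)$ plus a fixed regularizer, as in the inner problem of [1]. For loss scores, adding the two optimality inequalities shows that $S(w)=s(A(w))$ satisfies
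$$\langle S(w)-S(w'),\,w-w'\rangle\le0.\tag{2}$$
Let $\Pi$ denote Euclidean projection onto $\Delta$.

> **Algorithm 1: Coresets via perturbed projection**
>
> **Input:** learner $A$, scores $s$, accuracy $\varepsilon$, Lipschitz constant $\Lambda$ of $S$, number of rounds $T$
>
> 1. Set $\kappa=(1+\log4n)/\varepsilon$ and $\eta=(1+\kappa\Lambda)^{-2}$. Let $w$ be uniform.
> 2. Draw $G\in\mathbb R^n$ with independent $\mathrm{Exp}(1)$ entries.
> 3. Repeat $T$ times: $w\leftarrow\Pi\big((1-\eta)w+\eta(\kappa S(w)+G)\big)$.
> 4. Return $\Pi(\kappa S(w)+G)$.

**Proposition 8.** Suppose $S$ is single-valued, $\Lambda$-Lipschitz in the Euclidean norm, and satisfies (2) on $\Delta$. Let $T\ge C(1+\kappa\Lambda)^2\log(2+\kappa\Lambda)$. With probability at least $1/2$, Algorithm 1 returns a $2\varepsilon$-equilibrium coreset of size $\lceil21\log(4N(S(\Delta),1/\kappa))\rceil$.

It is observed in [1] that an $\ell_1$ penalty on the weights cannot induce sparsity. Proposition 8 shows that a random linear term can.

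**Limitations.** Theorem 3 transfers performance from the subset to the full data. It does not prove that training succeeds on the subset. The equilibrium may lie where the optimizer does unusually badly, which is why Corollaries 4 and 5 involve all small weighted subsets. The weights are real numbers. Outside Corollary 7, the coreset also depends on the random seed.

## 5 Applications in Continual Learning

Let $A(w)$ continue training on a new task while replaying past examples with weights $w$. Let $r_i$ be the loss of past example $i$ when it was first learned, so that $s_i=\ell_i-r_i$ measures how much it has been forgotten.

Theorem 3 gives a replay set such that no past example is forgotten by more than any replayed example, up to $\varepsilon$. Its size depends on the number of past examples only through the logarithmic factors and the complexity of $F$. Under (a), it does not depend on them at all.

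This is a self-consistent form of maximally interfered retrieval [25]. The set is chosen for each new task from all past data, so the result bounds how much must be rehearsed. It does not bound storage, for which strong lower bounds are known [26].

## 6 Lower Bounds

Some dependence on $n$ in Theorem 3(c) is unavoidable, even for linear models.

**Theorem 9.** Let $q,b\ge2$ be integers, let $n=q3^b$, and let $\delta>0$. There is a linear model with $n$ losses in $[0,1]$, all vanishing at $\theta=0$, whose loss vectors over the unit ball have $R\le2\sqrt q$. For $m=\lfloor qb/2\rfloor$, there is a continuous learner such that every $w\in\Delta_m$ has
$$\|A(w)\|=1,\qquad L(A(w),w)\le\delta,\qquad \max_j\ell_j(A(w))=1 .$$

Rescaling the losses shows that $\Omega(\rho\log(n/\rho))$ examples can be necessary, where $\rho=R^2/\varepsilon^2$. For $n\ge\rho^2$, this leaves a gap of one factor $\log n$, which we have not closed.

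**Proposition 10.**

1. The bound $p+1$ in Theorem 3(a) is optimal.
2. Every convex class that $\varepsilon$-shatters $d$ points admits, on those points and with translated scores, a continuous learner with no $\varepsilon$-equilibrium coreset of size less than $d$.
3. There is a model with $R\le1$ and a discontinuous exact minimizer that, on every proper subset, has training loss $0$ and loss $1$ on an omitted example.
4. In the same model, every proper weighted subset leads to loss $1$ on an omitted example for some continuous learner whose training loss is always at most $\delta$.

By part 4, no rule that ignores the training algorithm can achieve the guarantee of Corollary 4. This includes uniform sampling, sensitivity sampling and selection through a fixed proxy.

## 7 Conclusion

Small bilevel coresets exist whenever training is continuous in the weights and succeeds on small subsets. Their size is controlled by the dimension, the entropy or the Rademacher complexity of the trained models. It remains open whether $\log^2 n$ can be replaced by $\log n$, and which nonconvex optimizers admit efficiently computable equilibria.

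# Supplementary Material

## A Proof of Lemma 2

(1) Put $C_0=\Delta$ and $C_t=\operatorname{conv}\Phi_t(C_{t-1})\subset Z_t$. These sets are compact and convex. The map
$$(z_0,\dots,z_T)\mapsto\{\bar\phi(z_T)\}\times\Phi_1(z_0)\times\dots\times\Phi_T(z_{T-1})$$
on $\prod_tC_t$ is upper semicontinuous, with nonempty compact convex values in $\prod_tC_t$. By Kakutani's theorem it has a fixed point. Take $w=z_0$ and $\theta=z_T$.

(2) Let $\phi$ be the selector. Extend $\phi\circ s$ from the compact set $A(\Delta_m)$ to a continuous $v:\mathbb R^p\to\Delta$, using Tietze's theorem followed by $\Pi$. Let $\lambda(\theta)$ be the $m$-th largest entry of $v(\theta)$, or $0$ if $m>n$.

The vector $(v-\lambda)_+$ has at most $m-1$ nonzero entries and total mass at most $1$. Add the missing mass to the first coordinate. This gives a continuous $\bar\phi:\mathbb R^p\to\Delta_m$. It equals $\phi\circ s$ on $A(\Delta_m)$, where $\lambda=0$.

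The fixed point from (1) has $w\in\Delta_m$. Hence $\theta\in A(\Delta_m)$ and $w=\phi(s(\theta))$, as required. ∎

## B Construction of Selectors

The set $F=s(A(\Delta_m))$ is compact. By Lemma 2, parts (b), (c) and (d) of Theorem 3 follow from Lemmas 11, 13 and 14 respectively.

### B.1 Exponential shifts

**Lemma 11.** Let $\kappa=(1+\log4n)/\varepsilon$ and $k=\lceil21\log(4N(F,1/\kappa))\rceil$. Let $G$ have independent $\mathrm{Exp}(1)$ entries. With probability at least $1/2$, the map $\phi(f)=\Pi(\kappa f+G)$ is a $(k,\varepsilon)$-selector for $F$.

*Proof.* The projection is continuous and has the form $\Pi(z)=(z-t)_+$ with $t\ge\max z-1$. So it is supported on $\{i:z_i>\max z-1\}$. With probability at least $3/4$ we have $\max G\le\log4n$. On this event, every selected $i$ has $f_i\ge\max f-\varepsilon$.

If $\|f-g\|_\infty\le1/\kappa$, the support of $\phi(f)$ lies in
$$J_g=\{i:\kappa g_i+G_i>\max(\kappa g+G)-3\}.$$
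We may assume $k<n$. Fix $g$. Condition on which $k$ coordinates of $\kappa g+G$ are largest and on the values of all the others, and let $y$ be the largest of those other values.

The top $k$ coordinates are now independent shifted exponentials conditioned to exceed $y$. By memorylessness, each exceeds $y+3$ with probability at least $e^{-3}$. If one does, then $|J_g|\le k$. Therefore
$$\Pr(|J_g|>k)\le(1-e^{-3})^k\le e^{-k/21}.$$
A union bound over a cover of $F$ adds failure probability at most $1/4$. ∎

### B.2 Majority vote

Write $R=R(F)$. The case $k=1$ of its definition gives $\|f-g\|_\infty\le2R$ for $f,g\in F$. If $\hat\mu$ is the empirical distribution of $k$ independent draws from $\mu$, symmetrization gives, for either sign,
$$\mathbb E\sup_{f\in F}\pm\langle\hat\mu-\mu,f\rangle\le2R/\sqrt k.\tag{3}$$
For $\kappa>0$, let $\mu_f\in\Delta$ be proportional to $(e^{\kappa f_i})_i$. Fix $\tau=1/20$.

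**Lemma 12.** If $P\subset F$ is finite and $\mathrm{TV}(\mu_f,\mu_g)\ge\tau$ for all distinct $f,g\in P$, then $\log|P|\le C(1+\kappa^2R^2)$.

*Proof.* Draw $f$ uniformly from $P$, and then $X_1,X_2,\dots$ independently from $\mu_f$. Let $\hat\mu_j$ be the empirical distribution of the first $j$ draws, and let $g_j\in P$ maximize their likelihood. Fix any $g_0\in P$.

The vector $\log(\mu_f/\mu_g)$ equals $\kappa(f-g)$ plus a constant, and $\langle\hat\mu_j,\log(\mu_f/\mu_{g_j})\rangle\le0$. Hence, for $j\ge1$,
$$\mathrm{KL}(\mu_f\|\mu_{g_j})\le\langle\mu_f-\hat\mu_j,\log(\mu_f/\mu_{g_j})\rangle=\kappa\langle\hat\mu_j-\mu_f,\,g_j-f\rangle .$$
The term involving $f$ has mean zero. By (3), the expectation is therefore at most $2\kappa R/\sqrt j$. For $j=0$, the divergence is at most $2\kappa\|f-g_0\|_\infty\le4\kappa R$.

Mutual information is at most the expected divergence from any fixed law of $(X_1,\dots,X_k)$. We use the law that draws $X_{j+1}$ from $\mu_{g_j}$. The chain rule gives
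$$I(f;X_1,\dots,X_k)\le\sum_{j=0}^{k-1}\mathbb E\,\mathrm{KL}(\mu_f\|\mu_{g_j})\le8\kappa R\sqrt k .$$

By Pinsker's inequality, $g_k\ne f$ forces $\mathrm{KL}(\mu_f\|\mu_{g_k})\ge2\tau^2$. Take $k=1+\lfloor4\kappa^2R^2/\tau^4\rfloor$. Markov's inequality then gives $\Pr(g_k\ne f)\le1/2$. Fano's inequality yields $\frac12\log|P|\le8\kappa R\sqrt k+\log2$, which proves the claim. ∎

**Lemma 13.** Every compact $F\subset\mathbb R^n$ has a $(k,\varepsilon)$-selector with $k\le C(1+R^2\log^2n/\varepsilon^2)$.

*Proof.* Set $\kappa=2\log(n/\tau)/\varepsilon$, and define the ramp
$$\psi_f(i)=\min\big\{1,\ \big(2+2(f_i-\max f)/\varepsilon\big)_+\big\}.$$
It vanishes when $f_i\le\max f-\varepsilon$ and equals $1$ when $f_i\ge\max f-\varepsilon/2$. Thus
$$\langle\mu_f,\psi_f\rangle\ge1-ne^{-\kappa\varepsilon/2}=1-\tau .$$
The number $\max f$ ranges over an interval of length at most $2R$, so subtracting it at most doubles the Rademacher bound. By contraction, $R(\{\psi_f:f\in F\})\le4R/\varepsilon$.

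*Lists.* Let $\nu_1,\dots,\nu_M$ be a maximal $\tau$-separated subset of $\{\mu_f:f\in F\}$ in total variation. Every $\mu_f$ is at distance less than $\tau$ from some $\nu_a$. By Lemma 12, $\log M\le C(1+\kappa^2R^2)$.

Correlated sampling [19] provides jointly distributed variables $Y_a\sim\nu_a$ with $\Pr(Y_a\ne Y_b)\le2\,\mathrm{TV}(\nu_a,\nu_b)$ for all $a,b$. Take $k$ independent copies $(Y_a^j)_a$, for $j=1,\dots,k$. Let $\hat\nu_a$ be the empirical distribution of the list $Y_a^1,\dots,Y_a^k$. We require two properties:

1. Whenever $\mathrm{TV}(\nu_a,\nu_b)\le2\tau$, the lists of $a$ and $b$ differ in at most $5\tau k$ positions.
2. For all $a$ and all $f\in F$, we have $\langle\hat\nu_a,\psi_f\rangle\ge\langle\nu_a,\psi_f\rangle-2\tau$.

By Hoeffding's inequality, the first fails with probability at most $M^2e^{-2\tau^2k}$. If $8R/(\varepsilon\sqrt k)\le\tau$, then by (3) for the ramps and McDiarmid's inequality, the second fails with probability at most $Me^{-2\tau^2k}$. Since $\kappa\ge1/\varepsilon$, some $k\le C(1+\kappa^2R^2)$ makes both hold with positive probability. Fix such lists.

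*Vote.* Let $\lambda_a(f)$ be proportional to $(\tau-\mathrm{TV}(\mu_f,\nu_a))_+$, normalized to sum to $1$. Define
$$\pi^j_i(f)=\sum_a\lambda_a(f)\,\mathbf 1[Y_a^j=i],\qquad v_i(f)=\psi_f(i)\sum_{j=1}^k\big(2\pi_i^j(f)-1\big)_+ .$$
The map $v$ is continuous. In each position $j$, at most one example has a strict majority, so $v(f)$ has at most $k$ nonzero entries. The factor $\psi_f$ confines them to $\{i:f_i>\max f-\varepsilon\}$.

It remains to show that $v(f)\neq0$. Fix $a$ with $\lambda_a(f)>0$. Every $b$ with $\lambda_b(f)>0$ has $\mathrm{TV}(\nu_a,\nu_b)\le2\tau$. By property 1, the average over $j$ of $\pi^j_{Y_a^j}(f)$ is at least $1-5\tau$. So $Y_a^j$ has a strict majority in all but at most $10\tau k$ positions.

By property 2,
$$\langle\hat\nu_a,\psi_f\rangle\ge\langle\mu_f,\psi_f\rangle-3\tau\ge1-4\tau .$$
So $\psi_f(Y_a^j)>0$ in all but at most $4\tau k$ positions. As $14\tau<1$, some position has both properties. Hence $\phi=v/\|v\|_1$ is the required selector. ∎

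### B.3 Covers at a constant scale

**Lemma 14.** Every compact $F\subset\mathbb R^n$ has a $(k,\varepsilon)$-selector with $k\le C(1+\log N(F,\varepsilon/8)\log^2n)$.

*Proof.* Let $g^1,\dots,g^N$ be the centers of an optimal $\varepsilon/8$-cover. Let $\chi^a\in\{0,1\}^n$ indicate the set $\{i:g^a_i\ge\max g^a-\varepsilon/2\}$. Let $\lambda_a(f)$ be proportional to $(\varepsilon/4-\|f-g^a\|_\infty)_+$ with sum $1$, and put $\chi(f)=\sum_a\lambda_a(f)\chi^a$.

If $i$ maximizes $f$, then $\chi_i(f)=1$. If $\chi_i(f)>0$, then $f_i\ge\max f-\varepsilon$. By Massart's lemma, the convex hull of the $\chi^a$ has $R\le\sqrt{2\log N}$. Lemma 13 gives this hull a $(k,1/2)$-selector, and composing it with $\chi$ finishes the proof. ∎

## C Proofs for Section 4

**Proof of Proposition 6.** For $\theta$ within distance $D$ of $\theta^\circ$, Taylor's theorem gives
$$\langle\nabla u_i(\theta),\theta^\circ-\theta\rangle\ge2-\tfrac1{32}-u_i(\theta)>1-u_i(\theta).$$
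Hence $\langle\nabla\ell_i(\theta),\theta-\theta^\circ\rangle\ge2\ell_i(\theta)$ in a neighborhood of that ball. Along the flow for any $w\in\Delta$,
$$\tfrac{d}{dt}\|\theta-\theta^\circ\|^2\le-4L(\theta,w).$$
So the flow stays in the ball. Its vector field is locally Lipschitz, so the endpoint is continuous in $w$.

Since $L(\theta,w)$ is nonincreasing, it is at most $1/16$ at time $4D^2$. Thus some $i\in\operatorname{supp}w$ has $u_i\ge3/4$ at that time.

Use the scores $s_i(\theta)=-\langle\nabla u_i(\theta_0),\theta-\theta_0\rangle$. Within distance $2D$ of $\theta_0$, they have $R\le2D$ and satisfy $|s_i+u_i|\le1/8$. Theorem 3(c) with $\varepsilon=1/4$ gives a coreset for which every $j$ has
$$u_j\ge\tfrac34-\tfrac18-\tfrac14-\tfrac18=\tfrac14.\qquad∎$$

**Proof of Proposition 8.** By (2), the operator $V(w)=w-\kappa S(w)-G$ is $1$-strongly monotone. It is also $(1+\kappa\Lambda)$-Lipschitz. The update $w\mapsto\Pi(w-\eta V(w))$ therefore contracts distances by the factor $\sqrt{1-\eta}$.

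At its fixed point $w^*$, the vector $-V(w^*)$ lies in the normal cone of $\Delta$. Hence $w^*=\Pi(\kappa S(w^*)+G)$. Let $w_T$ be the last iterate and $\hat w$ the output. Then $\|\hat w-w_T\|\le(1+\kappa\Lambda)\|w_T-w^*\|$, and so
$$\|S(\hat w)-S(w_T)\|_\infty\le\sqrt2\,\Lambda(1+\kappa\Lambda)(1-\eta)^{T/2}\le\varepsilon/2 .$$
On the event of Lemma 11 for $F=S(\Delta)$, the vector $\hat w$ has the stated sparsity, and its support is within $\varepsilon$ of the maximum of $S(w_T)$. Its support is therefore within $2\varepsilon$ of the maximum of $S(\hat w)$. ∎

## D Proofs of the Lower Bounds

**Proof of Theorem 9.** Split $\mathbb R^{qb}$ into $q$ blocks of dimension $b$. In each block take a $1$-net of the unit sphere with $3^b$ points, repeating points if necessary. These are the examples $x_i$. Let
$$\ell_i(\theta)=\min\{1,(2\sqrt q\,\langle\theta,x_i\rangle)_+\}.$$
By contraction, $R\le2\sqrt q$ over the unit ball. A unit vector $\theta$ has a block of norm at least $1/\sqrt q$, so $\langle\theta,x_i\rangle\ge1/(2\sqrt q)$ for some $i$. Every unit vector thus has loss $1$ on some example.

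Triangulate the $(m-1)$-dimensional complex $\Delta_m$ with simplices of $\ell_\infty$-diameter at most $\delta/m$. For a closed simplex $\gamma$, let $I(\gamma)$ be the set of indices $i$ with $w_i>0$ throughout $\gamma$. Then $|I(\gamma)|\le m$.

Let $\Sigma(\gamma)$ be the unit sphere of $\{x_i:i\in I(\gamma)\}^\perp$. Its dimension is at least $qb-m-1\ge m-1$. If $\gamma'$ is a face of $\gamma$, then $\Sigma(\gamma')\subset\Sigma(\gamma)$.

We build $A$ with $A(\gamma)\subset\Sigma(\gamma)$ by induction on the dimension of $\gamma$, choosing the values at vertices freely subject to this condition. For a $j$-simplex with $1\le j\le m-1$, the boundary is a $(j-1)$-sphere already mapped into a sphere of larger dimension. This map is null-homotopic, so it extends over the simplex.

For $w\in\gamma$, the examples in $I(\gamma)$ have loss $0$. Every other example has weight at most $\delta/m$, and at most $m$ weights are nonzero. Hence $L(A(w),w)\le\delta$. ∎

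**Proof of Proposition 10.**

(1) Let $x_1,\dots,x_{p+1}$ be the vertices of a regular simplex. Take $s_i(\theta)=\|\theta-x_i\|^2$ and $A(w)=\sum_iw_ix_i$. At $A(w)$, an example of smaller weight has a strictly larger score. So the only exact equilibrium has uniform weights.

(2) Let $r$ witness the shattering. By convexity, the restriction of the class to the $d$ points contains the cube $r+[-\varepsilon,\varepsilon]^d$. Let the learner return the point of this cube with coordinates $r_i+\varepsilon-2\varepsilon\min\{1,dw_i\}$, and subtract $r$ to obtain the scores. An omitted example has score $\varepsilon$, while the heaviest example has score $-\varepsilon$.

(3) Take $\ell_i(\theta)=|\theta_i|$ on the unit ball of $\mathbb R^n$, so that $R\le1$. The learner returns $e_j$ for the first omitted example $j$, and $0$ if there is none.

(4) If the given subset omits $j$, take $A(w)=(1-w_j/\delta)_+\,e_j$. This learner is continuous, has training loss at most $\delta$ for every $w$, and returns $e_j$ on the given subset. ∎
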